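# On the distance from a Hermitian matrix polynomial to Hermitian matrix polynomials with prescribed real eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(\lambda)$ be an $n\times n$ Hermitian matrix polynomial of degree $m$, with $n\ge2$, and prescribe $k\ge2$ eigenvalues $\mu_1,\dots,\mu_k\in[-1,1]$. For $k=2$, Kokabifar, Loghmani, Nazari and Karbassi estimated the weighted spectral norm distance $\mathcal D$ to the matrix polynomials with these eigenvalues. Assuming that all weights are positive, we determine how much larger the distance $\mathcal D_H$ under Hermitian perturbations can be. For distinct points and $m\ge k-1$, the worst ratio $\mathcal D_H/\mathcal D$ has the exact order $\max_l\prod_{j\ne l}|\mu_l-\mu_j|^{-1/2}$. For arbitrary points and normalized $P(\lambda)$, we prove $\mathcal D_H\le Cn^6\mathcal D^{2/(k+1)}$, with an extra factor involving the inverse of the leading coefficient when $m<k-1$. Examples of size $k+1$ show that this exponent is optimal for every $k$ and $m$. For $k=2$ and normalized $P(\lambda)$, the worst value of $\mathcal D_H$ has the exact order $\min\{\mathcal D|\mu_1-\mu_2|^{-1/2},\mathcal D^{2/3}\}$, uniformly in $n$.

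## 1. Introduction and preliminaries

Malyshev [16] expressed the spectral norm distance from a matrix to the matrices with a given multiple eigenvalue as a singular value optimization. Lippert [15] and Gracia [10] treated two given eigenvalues. For matrix polynomials, Papathanasiou and Psarrakos [18] obtained bounds in the case of a multiple eigenvalue, and Kokabifar, Loghmani, Nazari and Karbassi [13] did so for two distinct eigenvalues. Longer lists of eigenvalues were considered in [6, 11, 14]; see [17] for a recent survey.

The perturbation constructed in [13] need not be Hermitian when $P(\lambda)$ is. It is natural to ask whether a Hermitian perturbation can do equally well when the prescribed eigenvalues are real. For one real eigenvalue the answer is yes, by results of Tisseur [19] and Adhikari and Alam [1]. One nonreal eigenvalue was treated in [4]. Structured backward errors of several eigen*pairs* were studied by Ahmad and Kanhya [2] and by Gnazzo and Robol [8]. There the eigenvectors are given, so the constraints are linear in the perturbation.

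When only the eigenvalues are given, one can interpolate the optimal perturbations for the single points. For $k$ distinct points in $[-1,1]$, degree $m\ge k-1$ and positive weights, this bounds the Hermitian distance $\mathcal D_H$ in terms of the unstructured distance $\mathcal D$ by
$$\mathcal D_H\le C\,\Gamma^2\,\mathcal D,\qquad \Gamma=\max_l\prod_{j\ne l}|\mu_l-\mu_j|^{-1/2}.$$
Vandermonde factors of this kind also occur in [8, Section 2]. We know of no sharper general comparison.

In this paper we prove the following, for positive weights, $n\ge2$ and $k\ge2$ points in $[-1,1]$.

* For distinct points and $m\ge k-1$, the factor $\Gamma^2$ can be replaced by $\Gamma$. This order is attained for every choice of the points (Theorem 3.3).
* For normalized $P(\lambda)$, a Hölder bound with exponent $2/(k+1)$ holds uniformly in the points. Its constant is polynomial in $n$, and it involves the inverse of the leading coefficient if $m<k-1$. For $n\ge k+1$, no larger exponent is possible (Theorem 3.4).
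* For $k=2$ and normalized $P(\lambda)$, the worst value of $\mathcal D_H$ is determined in terms of $\mathcal D$ and $|\mu_1-\mu_2|$, up to constants independent of $n$ (Theorem 3.5).

In particular, no Hermitian version of the construction in [13] can stay within a constant factor of $\mathcal D$ for all real $\mu_1,\mu_2$.

Section 2 contains the lemmas for the upper bounds, of which Lemma 2.2 is the main one. Section 3 gives the lower bounds and then the matching perturbations. Two explicit examples follow in Section 4.

Fix integers $m\ge1$, $k\ge2$ and $n\ge2$, and consider
$$P(\lambda)=A_m\lambda^m+\dots+A_1\lambda+A_0,\qquad A_j\in\mathbb C^{n\times n}.$$
Put $P^\#(\lambda)=P(\bar\lambda)^*$. We call $P(\lambda)$ *Hermitian* if $P^\#=P$, that is, if every $A_j$ is Hermitian. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Square brackets, as in $P[\lambda,\nu]$, denote divided differences.

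**Definition 1.1.** For positive weights $w=\{\omega_0,\dots,\omega_m\}$ and a number $\rho\ge1$, let
$$\|P\|_w=\max_j\frac{\|A_j\|}{\omega_j},\qquad \|P\|_\rho=\sum_j\|A_j\|\rho^j .$$
The second norm is submultiplicative, and we also use it for power series.

**Definition 1.2.** Let $\Sigma=(\mu_1,\dots,\mu_k)$ be a list of points of $[-1,1]$, possibly with repetitions, and let $q(\lambda)=\prod_l(\lambda-\mu_l)$. Denote by $\mathcal P_\Sigma$ the set of $n\times n$ matrix polynomials $Q(\lambda)$ of degree at most $m$ such that $q$ divides $\det Q$. For Hermitian $P(\lambda)$, define
$$\mathcal D(P,\Sigma)=\min_{Q\in\mathcal P_\Sigma}\|Q-P\|_w,\qquad 
\mathcal D_H(P,\Sigma)=\min_{Q\in\mathcal P_\Sigma,\ Q^\#=Q}\|Q-P\|_w .$$

For two distinct points, $\mathcal D$ is the distance of [13]. Polynomials with $\det Q\equiv0$ belong to $\mathcal P_\Sigma$, so this set is closed and $\mathcal D\le\mathcal D_H\le\|P\|_w$. Points of a larger interval $[-R,R]$ are covered by rescaling $\lambda$ and the weights.

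**Definition 1.3.** For an $n\times n$ matrix $X$, let $p(X)=s_{n-1}(X)s_n(X)$ be the product of its two smallest singular values.

Throughout, $C$ and $c$ denote positive constants that depend only on $k$, $m$ and $w$. They may change from line to line.

## 2. Properties of $p(X)$ and of Hermitian perturbations

The first lemma says that a skew-Hermitian perturbation acts on a Hermitian determinant only at second order. Part (a) uses the argument of the Kato–Temple inequality [12].

**Lemma 2.1.** *Let $X$ and $K$ be Hermitian $n\times n$ matrices.*

*(a) If $X+iK$ is singular, then $p(X)\le\|K\|^2$.*

*(b) If $0<\gamma\le1$ and $|\operatorname{Re}\det(X+iK)-\det X|\ge\gamma|\det X|$, then $p(X)\le n^2\|K\|^2/\gamma$.*

**Proof.** We may assume that $X$ is invertible.

(a) A unit null vector $x$ of $X+iK$ satisfies $x^*Xx=0$ and $\|Xx\|\le\|K\|$. So $X$ is indefinite. Let $a<0<b$ be its eigenvalues adjacent to zero. The matrix $(X-aI)(X-bI)$ is positive semidefinite, and hence $p(X)\le|ab|\le\|Xx\|^2$.

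(b) Let $t=n\|K\|/\sqrt{p(X)}$, and write $\wedge^j$ for the $j$th compound matrix. Then
$$\frac{\operatorname{Re}\det(X+iK)}{\det X}-1=\sum_{j\ge1}(-1)^j\operatorname{tr}\wedge^{2j}(X^{-1}K).$$
The $j$th term has modulus at most $\binom n{2j}\|K\|^{2j}p(X)^{-j}\le t^{2j}/(2j)!$. Thus $\gamma\le\cosh t-1$. Since $\gamma\le 1$ and $\cosh t-1\le t^2$ for $t\le1$, we get $t^2\ge\gamma$. $\square$

Next we make $k$ Hermitian matrices singular with one Hermitian polynomial.

**Lemma 2.2.** *Let $\nu_1,\dots,\nu_k\in[-2,2]$ be distinct and $\pi(\lambda)=\prod_l(\lambda-\nu_l)$. Let $\eta_0,\dots,\eta_{k-1}>0$ and $\sigma=\min_{i+j\le k-1}\eta_i\eta_j$. Suppose that the Hermitian $2\times2$ matrices $S_1,\dots,S_k$ satisfy*
$$|\det S_l|\le\sigma|\pi'(\nu_l)|,\qquad l=1,\dots,k.$$
*Then there is a Hermitian $H(\lambda)=\sum_{j<k}H_j\lambda^j$ with $\|H_j\|\le C\eta_j$ such that every $S_l+H(\nu_l)$ is singular.*

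**Proof.** Write $X_l=S_l+H(\nu_l)$. For a constant $\Lambda>0$ to be chosen, let $H$ minimize the continuous coercive function
$$\Phi(H)=\sum_{j=0}^{k-1}\frac{\|H_j\|_F^2}{\eta_j^2}+\Lambda\sum_{l=1}^k2^l\left|\frac{\det X_l}{\sigma\pi'(\nu_l)}\right|^{1/2}$$
over the Hermitian polynomials of degree less than $k$. From $\Phi(H)\le\Phi(0)\le2^{k+1}\Lambda$ we get
$$\|H_j\|_F\le(2^{k+1}\Lambda)^{1/2}\eta_j. \tag{1}$$
It remains to show that every $X_l$ is singular when $\Lambda$ is large.

Define Hermitian matrices $W_1,\dots,W_k$ by the Vandermonde system
$$\sum_l\nu_l^jW_l=\eta_j^{-2}H_j,\qquad j=0,\dots,k-1.$$
The matrices $X_1,\dots,X_k$ can be varied independently. In these coordinates the first sum in $\Phi$ has the differential $2\sum_l\operatorname{tr}(W_l\,dX_l)$.

*Case 1: $X_l$ is invertible.* Stationarity in $X_l$ gives
$$W_l=-\frac{2^l\Lambda}{4}\left|\frac{\det X_l}{\sigma\pi'(\nu_l)}\right|^{1/2}X_l^{-1},\qquad\text{so}\qquad \pi'(\nu_l)\det W_l=\pm\frac{4^l\Lambda^2}{16\sigma}.$$

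*Case 2: $X_l$ is singular.* Variations of $X_l$ through singular matrices leave the second sum unchanged. If $X_l\ne0$, the variations $(I+tZ)^*X_l(I+tZ)$ give $\operatorname{Re}\operatorname{tr}(W_lX_lZ)=0$ for all $Z$, so $W_lX_l=0$. If $X_l=0$, the variations $tvv^*$ give $W_l=0$. In both situations $\det W_l=0$.

A nonempty signed sum of distinct powers $4^l$, $l\geq 1$, is a nonzero multiple of $4$. So if Case 1 occurs at all, then
$$\Big|\sum_l\pi'(\nu_l)\det W_l\Big|\ge\frac{\Lambda^2}{4\sigma}. \tag{2}$$

We now bound the same sum from above. Put
$$W(\lambda)=\sum_l\frac{W_l}{\lambda-\nu_l}=\sum_{j\ge0}M_j\lambda^{-j-1},\qquad M_j=\sum_l\nu_l^jW_l,$$
where the expansion is at infinity. The function $\pi(\lambda)\det W(\lambda)$ has at most a simple pole at each $\nu_l$, with residue $\pi'(\nu_l)\det W_l$. The sum of these residues is its coefficient of $\lambda^{-1}$ at infinity. Write $\pi=\sum_r\pi_r\lambda^r$, and let $b$ be the symmetric bilinear form with $b(M,M)=\det M$. Then
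$$\sum_l\pi'(\nu_l)\det W_l=\sum_{i+j\le k-1}\pi_{i+j+1}\,b(M_i,M_j).$$
Only the matrices $M_j=\eta_j^{-2}H_j$ with $j<k$ occur on the right. By (1), the right side has modulus at most $C_0\Lambda/\sigma$, where $C_0$ depends only on $k$. For $\Lambda=5C_0$ this contradicts (2). $\square$

**Corollary 2.3.** *Lemma 2.2 remains true for Hermitian $n\times n$ matrices $S_l$ under the hypothesis $p(S_l)\le\sigma|\pi'(\nu_l)|$. The constant is independent of $n$.*

**Proof.** We may assume that all $S_l$ are invertible. Otherwise, double the $\eta_j$, replace $S_l$ by $S_l+tI$, and take a limit of the resulting bounded polynomials as $t\to0$.

For each $l$, choose orthonormal eigenvectors for the two eigenvalues of $S_l$ of least modulus. Together they span a space of dimension at most $2k$. Let $\mathcal U$ be the set of $n\times2$ matrices of norm at most one with columns in this space. The function $\phi_l(U)=\det(U^*S_l^{-1}U)$ is a real polynomial of degree four in at most $8k$ real variables, and $\max_{\mathcal U}|\phi_l|\ge1/p(S_l)$.

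A product of nonzero polynomials is nonzero. By compactness of the unit spheres in these finite-dimensional spaces of polynomials,
$$\max_{\mathcal U}\prod_l|\phi_l|\ge c\prod_l\max_{\mathcal U}|\phi_l|.$$
Hence a single $U\in\mathcal U$ satisfies $|\phi_l(U)|\ge c/p(S_l)$ for all $l$.

The matrices $\hat S_l=(U^*S_l^{-1}U)^{-1}$ then satisfy $|\det\hat S_l|\le Cp(S_l)$. Apply Lemma 2.2 to them, with the $\eta_j$ multiplied by a constant, to obtain $\hat H$. The polynomial $H=U\hat HU^*$ has the required properties, because
$$\det(S_l+H(\nu_l))=\det S_l\;\det\hat S_l^{-1}\;\det(\hat S_l+\hat H(\nu_l))=0.\qquad\square$$

The remaining lemmas are needed when the prescribed points cluster. The first is a Hermitian form of Brauer's eigenvalue shift; see [3] for such shifts of matrix polynomials.

**Lemma 2.4.** *Let $P(\lambda)$ be Hermitian with $\det P\not\equiv0$. Let $\nu$ be an eigenvalue with $|\nu|\le2$, let $\mu\in[-2,2]$, and put $\ell=|\nu-\mu|$. There is a Hermitian $\tilde P(\lambda)$ of degree at most $m$, with the same coefficient $A_m$, such that:*

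1. *$\det\tilde P/\det P$ equals $\dfrac{\lambda-\mu}{\lambda-\nu}$ if $\nu$ is real, and $\dfrac{(\lambda-\mu)^2}{(\lambda-\nu)(\lambda-\bar\nu)}$ otherwise;*
2. *$\|\tilde P-P\|_w\le C\ell\|P\|_w$;*
3. *$p(\tilde P(y))\le e^{4\ell/d}p(P(y))$ for every real $y$ at distance at least $d>0$ from the segment $[\nu,\mu]$.*

**Proof.** *Case 1: $\nu$ is not real.* Let $x$ be a unit eigenvector, $\Pi=xx^*$, and $T(\lambda)=I+\frac{\nu-\mu}{\lambda-\nu}\Pi$. Since $P(\nu)\Pi=\Pi P(\bar\nu)=0$,
$$\tilde P:=T^\#PT=P+(\nu-\mu)P[\lambda,\nu]\Pi+(\bar\nu-\mu)\Pi P[\lambda,\bar\nu]+\ell^2\,\Pi P[\lambda,\nu,\bar\nu]\Pi .$$
All assertions follow from this formula, from $\det T=(\lambda-\mu)/(\lambda-\nu)$, and from $\|T(y)\|\le1+\ell/d$.

*Case 2: $\nu$ is real.* By the symmetry $\lambda\mapsto-\lambda$ we may assume $\nu<\mu$. Suppose first that $\nu$ is simple and is the only eigenvalue in $[\nu,\mu]$. Starting from $P$ at $t=0$, solve
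$$\frac{d}{dt}P_t(\lambda)=-\frac{P_t(\lambda)\Pi_t+\Pi_tP_t(\lambda)}{2(\lambda-\nu_t)}. \tag{3}$$
Here $\nu_t$ is the simple real eigenvalue of $P_t$ that continues $\nu$, and $\Pi_t$ is the orthogonal projector onto $\ker P_t(\nu_t)$. The right side is a Hermitian polynomial of degree less than $m$, and it depends smoothly on $P_t$ while $\nu_t$ is simple.

Write $\det P_t=(\lambda-\nu_t)f_t$. Jacobi's formula gives $\frac d{dt}\det P_t=-f_t$, that is,
$$-\dot\nu_tf_t+(\lambda-\nu_t)\dot f_t=-f_t.$$
Setting $\lambda=\nu_t$ gives $\dot\nu_t=1$, and then $\dot f_t=0$. So $\nu_t=\nu+t$ stays simple for $t\le\ell$. Moreover $\|\dot P_t\|_1\le C\|P_t\|_1$. The solution therefore exists up to $t=\ell$, and $\tilde P=P_\ell$ satisfies assertion 1 and
$$\|\tilde P-P\|_1\le(e^{C\ell}-1)\|P\|_1. \tag{4}$$
Since $\ell\le4$, this implies assertion 2. By (3), $P_t(y)=T_t^*P(y)T_t$, where $T_0=I$ and $\dot T_t=-T_t\Pi_t/(2(y-\nu_t))$. Thus $\|T_\ell\|\le e^{\ell/(2d)}$, which gives assertion 3.

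Next suppose only that the open interval $(\nu,\mu)$ contains no eigenvalue. By polarization, there is a vector $v$ such that the real rational function $\chi=v^*P^{-1}v$ has a pole at $\nu$. Fix $\mu'\in(\nu,\mu)$. For $\nu'>\nu$ close enough to $\nu$, we have $\chi'(\nu')\ne0$ and $|\chi|<|\chi(\nu')|$ on $(\nu',\mu']$. The polynomial $P-vv^*/\chi(\nu')$ has determinant $(1-\chi/\chi(\nu'))\det P$. So $\nu'$ is a simple eigenvalue of it, and the only one in $[\nu',\mu']$. Move $\nu'$ to $\mu'$ as above. Let $\nu'\to\nu$ and then $\mu'\to\mu$, passing to convergent subsequences. Assertions 1 and 3 and the bound (4) hold in the limit.

In general, cut $[\nu,\mu]$ at the eigenvalues that it contains and treat the pieces in turn. Assertions 1 and 3 and the bound (4) are preserved under this composition. $\square$

The next lemma concerns scalar polynomials. It uses Markov's inequality [5]: a real polynomial $b$ of degree at most $N$ satisfies $\max|b'|\le(N^2/\varrho)\max|b|$ on any interval of length $2\varrho$. Zeros are counted with multiplicity.

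**Lemma 2.5.** *Let $\delta>0$, let $I_0$ be a compact real interval of length at most $4(k-1)\delta$, possibly a point, and let $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,I_0)<\delta\}$. Let $f\not\equiv0$ and $g$ be real polynomials of degree at most $N$, where $N\ge1$. Suppose that $f$ has exactly $a<k$ zeros in $\Omega$ and that $g$ has at least $a+1$ zeros in $I_0$. Then $\Omega$ contains a real interval of length $\delta/(4N^3)$ on which*
$$|g-f|\ge(8k)^{-k}N^{-3(k-1)}|f|.$$

**Proof.** Write $b=g-f$ and $f=f_0f_1$, where $f_0$ is the real monic polynomial formed from the $a$ zeros in $\Omega$. The divided difference of $b/f_1=g/f_1-f_0$ at $a+1$ zeros of $g$ in $I_0$ equals $-1$. By the mean value theorem for divided differences, $|(b/f_1)^{(a)}(\xi)|=a!$ for some $\xi\in I_0$.

Put $\varrho=\delta/(2N)$, $\beta=\varrho/N^2$, $J=[\xi-\varrho,\xi+\varrho]$ and $E=\max_J|b|$. The zeros of $f_1$ are at distance at least $\delta$ from $\xi$. Hence $\frac12\le|f_1(z)/f_1(\xi)|\le2$ for $|z-\xi|\le\varrho$. The inequalities of Cauchy and Markov give
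$$\frac{|(1/f_1)^{(j)}(\xi)|}{j!}\le\frac{2\beta^{-j}}{|f_1(\xi)|},\qquad\max_J|b^{(j)}|\le\beta^{-j}E.$$
By Leibniz's rule, $1\le2k\beta^{-a}E/|f_1(\xi)|$.

The bound for $b'$ shows that $|b|\ge E/2$ on a subinterval of $J$ of length $\beta/2$. There $|f|\le2(4k\delta)^a|f_1(\xi)|$. Consequently $|b|\ge(8k)^{-1}(8kN^3)^{-a}|f|$ on this subinterval. $\square$

The last lemma removes terms of degree greater than $m$. It is an elementary Hermitian variant of Weierstrass preparation for matrix functions (compare [7]).

**Lemma 2.6.** *Let $P(\lambda)$ be Hermitian with $\|P\|_w\le2$ and $\|A_m^{-1}\|\le\kappa$, where $\kappa\ge1$. Let $H=\sum_{j<k}H_j\lambda^j$ be Hermitian with $\|H_j\|\le\delta\kappa^{-j}$. If $\delta\le c$, then there is a Hermitian $\tilde P$ of degree at most $m$ such that $\|\tilde P-P\|_w\le C\delta$ and $\det\tilde P$ vanishes at every zero of $\det(P+H)$ in $[-2,2]$.*

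**Proof.** Put $\rho=40\kappa\max\{1,\|P\|_1\}$ and write $P+H=\lambda^mA_m+E$. Since $\|H\|_\rho\le C\delta\le1$, we have $\|E\|_\rho\le\rho^m/(20\kappa)$. For a power series $X$, let $\mathcal TX=\sum_{j>m}X_j\lambda^{j-m}$, so that $\|\mathcal TX\|_\rho\le\rho^{-m}\|X\|_\rho$.

Let $Y$ be a power series with Hermitian coefficients and $Y(0)=0$, and put $Z=A_m^{-1}Y$. The Hermitian series $\tilde P=(I+Z)^\#(P+H)(I+Z)$ has degree at most $m$ exactly when
$$Y=\Psi(Y):=-\tfrac12YA_m^{-1}Y-\tfrac12\mathcal T\big((I+Z)^\#E(I+Z)\big).$$
On the ball $\|Y\|_\rho\le1/(4\kappa)$, the map $\Psi$ has Lipschitz constant at most $\frac14+\frac1{16}<\frac12$. Also $\|\Psi(0)\|_\rho=\frac12\|\mathcal TH\|_\rho\le C\delta/\kappa$. For small $\delta$, the contraction principle gives a fixed point with $\|Z\|_\rho\le C\delta$. The series converge on $|\lambda|\le\rho$, and both assertions follow from the formula for $\tilde P$. $\square$

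## 3. Bounds for $\mathcal D_H(P,\Sigma)$ and construction of a Hermitian perturbation

We begin with the lower bounds. They rest on the fact that a Hermitian $2\times2$ matrix with a zero diagonal entry has nonpositive determinant. This is a quantitative form of the obstruction described by the sign characteristic [9].

**Lemma 3.1.** *Let $\mathbb D$ be a closed disc centred at $0$ with $\Sigma$ in its interior. Let $0<\tau\le1$, let $J=[\xi-\tau/2,\xi+\tau/2]\subset\mathbb D$ be a real interval, and let $u$ be a real polynomial. Assume that $q>0$ and $u\ge\tau/2$ on $J$, and put*
$$S(\lambda)=\operatorname{diag}\big(\lambda-\xi,\ (qu)[\lambda,\xi]\big).$$
*Suppose that, for some $M\ge1$, we have $\|S\|\le M$ and $|q|\ge1/M$ on $\partial\mathbb D$, and $q(\xi)u(\xi)\le\tau/(4M)$. Let $\tilde S$ be analytic on $\mathbb D$ and Hermitian at real points, with $\det\tilde S/q$ analytic on $\mathbb D$. Then*
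$$\eta:=\max_{\mathbb D}\|\tilde S-S\|\ge\frac{\tau}{16M^2}.$$

**Proof.** We may assume $\eta\le\tau/2$. Let $\tilde u=\det\tilde S/q$. We have $\det S=qu-q(\xi)u(\xi)$, and $|\det\tilde S-\det S|\le4M\eta$ on $\partial\mathbb D$. By the maximum principle,
$$|\tilde u-u|\le4M^2\eta+\tau/4\qquad\text{on }\mathbb D.$$
On $J$, the entry $\tilde S_{11}$ is real and within $\eta$ of $\lambda-\xi$, so it vanishes at some $\lambda_0\in J$. Then $\det\tilde S(\lambda_0)\le0$, and hence $\tilde u(\lambda_0)\le0$. As $u(\lambda_0)\ge\tau/2$, we get $4M^2\eta\ge\tau/4$. $\square$

**Lemma 3.2.** *For all sufficiently small $\tau>0$, with a threshold depending only on $k,m,w$, the following hold.*

*(a) Let $m\ge k-1$. Suppose that $\xi\in\mathbb R$ is within $\tau$ of a point of $\Sigma$ and that $q>0$ on $[\xi-\tau/2,\xi+\tau/2]$. Then there is a real diagonal $P(\lambda)$ with*
$$\|P\|_w\le1,\qquad\mathcal D(P,\Sigma)\le C\sqrt{\tau q(\xi)},\qquad\mathcal D_H(P,\Sigma)\ge c\tau.$$

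*(b) Let $m\ge1$ be arbitrary, $n\ge k+1$ and $\Sigma\subset[-\tau,0]$. Then there is a real symmetric $P(\lambda)$ with*
$$\|P\|_w\le1,\quad\|A_m^{-1}\|\le C,\quad\mathcal D(P,\Sigma)\le C\tau^{(k+1)/2},\quad\mathcal D_H(P,\Sigma)\ge c\tau.$$

**Proof.** By scaling, it suffices to achieve $\|P\|_w\le C$. In both parts we take $P=\theta T$ with a scalar polynomial $\theta$. Let $T_{22}$ be the trailing block of $T$ of order $n-2$. We arrange that the Schur complement of $T_{22}$ is the matrix $S$ of Lemma 3.1. For $n=2$ this means $T=S$.

For (a), take $\mathbb D=\{|\lambda|\le2\}$, $u=\tau$, $\theta=1$ and $T=S\oplus I_{n-2}$.

For (b), take $\mathbb D=\{|\lambda|\le\frac12\}$, $\xi=\tau$, $u=\lambda$ and $\theta=(1+\lambda)^{m-1}$. The polynomial $f=(qu)[\lambda,\tau]=\sum_jc_j\lambda^j$ is monic of degree $k$ and has bounded coefficients. We use its standard symmetric linearization [9]. Let $F$ be the companion matrix with ones on the superdiagonal and last row $-(c_0,\dots,c_{k-1})$. Let $B=(c_{i+j-1})_{i,j=1}^k$, where $c_j=0$ for $j>k$. Then $\det B=\pm1$ and $BF=(-c_0)\oplus(c_{i+j})_{i,j=1}^{k-1}$. So $L=B(\lambda I-F)$ is real symmetric, and
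$$\det L=\pm f,\qquad L\,(1,\lambda,\dots,\lambda^{k-1})^T=fe_1.$$
Thus $(L^{-1})_{11}=1/f$. The trailing block of $L$ of order $k-1$ therefore has determinant $\pm1$ and Schur complement $f$. Put
$$T=(\lambda-\tau)\oplus L\oplus(1+\lambda)I_{n-k-1}.$$
The leading coefficient of $P$ is $1\oplus B\oplus I$, which has a bounded inverse.

The rest of the proof is common to both parts. Adding $\theta\sqrt{q(\xi)u(\xi)}\,(e_1e_2^T-e_2e_1^T)$ to $P$ changes $S$ into a matrix with determinant $qu$. The resulting polynomial lies in $\mathcal P_\Sigma$, which gives the bounds for $\mathcal D$.

On $\mathbb D$, the functions $1/\theta$, $T$ and $T_{22}^{-1}$ are bounded by $C$, and $q(\xi)u(\xi)\le C\tau^2$. So the hypotheses of Lemma 3.1 on $S$ hold with $M\le C$ when $\tau$ is small. Let $\tilde P\in\mathcal P_\Sigma$ be Hermitian with $\|\tilde P-P\|_w\le\tau$. The trailing block of $\tilde P/\theta$ is invertible on $\mathbb D$. Its Schur complement $\tilde S$ satisfies $\|\tilde S-S\|\le C\|\tilde P-P\|_w$, and $\det\tilde S/q$ is analytic. Lemma 3.1 gives $\|\tilde P-P\|_w\ge c\tau$. $\square$

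We turn to the upper bounds. Let $\varepsilon=\mathcal D(P,\Sigma)$, and write a nearest element of $\mathcal P_\Sigma$ as $P_0+iK$ with Hermitian polynomials $P_0$ and $K$. Since $P$ is Hermitian and $q$ is real,
$$\|P_0-P\|_w\le\varepsilon,\qquad\|K\|_w\le\varepsilon,\qquad q\mid\det(P_0\pm iK). \tag{5}$$

**Theorem 3.3.** *Let $m\ge k-1$ and $n\ge2$. Let the points of $\Sigma\subset[-1,1]$ be distinct, and put $\Gamma=\max_l|q'(\mu_l)|^{-1/2}$. Then*
$$c\,\Gamma\le\sup_P\frac{\mathcal D_H(P,\Sigma)}{\mathcal D(P,\Sigma)}\le C\,\Gamma,$$
*where the supremum is over all Hermitian $P(\lambda)\notin\mathcal P_\Sigma$ of size $n$ and degree at most $m$.*

**Proof.** By (5) and Lemma 2.1(a), $p(P_0(\mu_l))\le C\varepsilon^2$. Apply Corollary 2.3 with $\nu_l=\mu_l$, $S_l=P_0(\mu_l)$ and $\eta_j=C\Gamma\varepsilon$. It gives a Hermitian $H$ of degree at most $k-1\le m$ such that $P_0+H\in\mathcal P_\Sigma$ and $\|H\|_w\le C\Gamma\varepsilon$. Since $\Gamma\ge2^{-(k-1)/2}$, the upper bound follows.

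For the lower bound, choose $l$ with $|q'(\mu_l)|=\Gamma^{-2}$ and put $\xi=\mu_l+\tau\operatorname{sign}q'(\mu_l)$. For sufficiently small $\tau$, Lemma 3.2(a) applies and $q(\xi)\le2\tau\Gamma^{-2}$. This gives $\mathcal D\le C\tau/\Gamma$ and $\mathcal D_H\ge c\tau$. $\square$

Both distances are continuous in $P$. The supremum is therefore unchanged if one requires $\det A_m\ne0$, as in [13].

We now construct a perturbation whose size does not depend on the gaps in $\Sigma$. Assume $\|P\|_w\le1$ and $\varepsilon>0$. If $m<k-1$, assume also that $A_m$ is invertible. Put
$$\kappa=\begin{cases}1,&m\ge k-1,\\ \max\{1,\|A_m^{-1}\|\},&m<k-1,\end{cases}\qquad N=mn,\qquad\delta=N^6\kappa\,\varepsilon^{2/(k+1)}. \tag{6}$$
Our aim is $\mathcal D_H\le C\delta$. Since $\mathcal D_H\le1$, we may assume that $\delta$ is below a small constant. Note that $\kappa\varepsilon\le\delta$. We may also assume $\det P_0\not\equiv0$, since otherwise $P_0\in\mathcal P_\Sigma$.

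*Step 1: clusters.* Order $\Sigma$ and split it into clusters at the gaps longer than $4\delta$. To each cluster attach the open complex $\delta$-neighbourhood $\Omega$ of its convex hull. These sets are convex and symmetric about the real axis. They lie in $|z|\le2$, have diameter at most $4k\delta$, and are at mutual distance at least $2\delta$. Call a cluster of $r$ points *full* for a Hermitian polynomial if its determinant is not identically zero and has at least $r$ zeros in $\Omega$.

In a full cluster we can place eigenvalues at any $r$ real points $t_1,\dots,t_r\in\Omega$, repetitions allowed. Indeed, once $\prod_{i<j}(\lambda-t_i)$ divides the determinant, the quotient still has a zero $\nu\in\Omega$, and Lemma 2.4 moves it to $t_j$. This changes neither the number of zeros in $\Omega$ nor the zeros outside $\Omega$. For a polynomial of bounded norm, the $r$ moves cost at most $C\delta$. They increase $p$ at real points of the other sets $\Omega$ by at most a factor $C$.

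*Step 2: auxiliary nodes.* For each cluster of $r$ points we choose $r$ distinct real nodes in its set $\Omega$.

Suppose that the cluster is not full for $P_0$. By (5), Lemma 2.5 applies to
$$f=\det P_0,\qquad g=\tfrac12\big(\det(P_0+iK)+\det(P_0-iK)\big).$$
Choose the nodes in the resulting interval, at mutual distances at least $\delta/(4kN^3)$. By Lemma 2.1(b), each such node $\nu$ satisfies
$$p(P_0(\nu))\le CN^{3k-1}\varepsilon^2. \tag{7}$$

In each full cluster, choose the nodes arbitrarily and make them eigenvalues by Step 1. This produces a Hermitian $P_1$ with $\|P_1-P\|_w\le C\delta$ and the same leading coefficient as $P_0$. At the nodes of the other clusters, (7) holds for $P_1$ with a larger constant.

*Step 3: making all nodes eigenvalues.* Let $\nu_1,\dots,\nu_k$ be the nodes and $\pi=\prod_l(\lambda-\nu_l)$. At the nodes of full clusters, $p(P_1(\nu_l))=0$. At the other nodes, $|\pi'(\nu_l)|\ge c(\delta/N^3)^{k-1}$. Hence, by (6) and (7),
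$$\frac{p(P_1(\nu_l))}{|\pi'(\nu_l)|}\le CN^{6k-4}\varepsilon^2\delta^{1-k}\le C\delta^2\kappa^{1-k},\qquad l=1,\dots,k.$$
Apply Corollary 2.3 with $\eta_j=C\delta\kappa^{-j}$. We obtain a Hermitian $H$ of degree less than $k$, with $\|H_j\|\le C\delta\kappa^{-j}$, such that $P_1+H$ is singular at every node.

If $m\ge k-1$, put $P_2=P_1+H$. Otherwise, the leading coefficient of $P_1$ has an inverse of norm at most $2\kappa$, because $\kappa\varepsilon\le\delta$ is small. Let $P_2$ then be given by Lemma 2.6, applied with $2\kappa$ and $C\delta$ in place of $\kappa$ and $\delta$. In both cases $P_2$ is Hermitian of degree at most $m$, it is singular at every node, and $\|P_2-P\|_w\le C\delta$.

*Step 4: returning to $\Sigma$.* If $\det P_2\equiv0$, then $P_2\in\mathcal P_\Sigma$. Otherwise every cluster is full for $P_2$, and Step 1 places eigenvalues at the points of $\Sigma$ at a further cost $C\delta$.

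This construction and Lemma 3.2(b) prove the following theorem.

**Theorem 3.4.** *Let $P(\lambda)$ be Hermitian with $\|P\|_w\le1$. If $m<k-1$, assume that $A_m$ is invertible. With $\kappa$ as in (6), every list $\Sigma$ of $k$ points of $[-1,1]$ satisfies*
$$\mathcal D_H(P,\Sigma)\le C\,n^6\,\kappa\;\mathcal D(P,\Sigma)^{2/(k+1)}.$$
*For every $k\ge2$, $m\ge1$ and $n\ge k+1$, no bound of this form that is uniform in $\Sigma$ holds with a larger exponent. This remains so for distinct points and real symmetric polynomials with $\|A_m^{-1}\|\le C$.*

For two eigenvalues, the factor $n^6$ can be removed and the two regimes can be joined.

**Theorem 3.5.** *Let $k=2$, $m\ge1$, $n\ge2$, $\mu_1,\mu_2\in[-1,1]$ and $h=|\mu_1-\mu_2|$. For $0<\varepsilon\le1$, put*
$$\varphi(\varepsilon)=\min\{\varepsilon h^{-1/2},\ \varepsilon^{2/3}\},$$
*where the first term is omitted if $h=0$. Then*
$$c\,\varphi(\varepsilon)\le\sup\big\{\mathcal D_H(P,\Sigma):P^\#=P,\ \|P\|_w\le1,\ \mathcal D(P,\Sigma)\le\varepsilon\big\}\le C\,\varphi(\varepsilon).$$

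**Proof.** For the lower bound, apply Lemma 3.2(a) with $\xi=\max\{\mu_1,\mu_2\}+\tau$. It gives $\mathcal D\le C\tau\sqrt{\tau+h}$ and $\mathcal D_H\ge c\tau$. If $\tau$ is a small constant multiple of $\varphi(\varepsilon)$, then $\mathcal D\le\varepsilon$.

For the upper bound we may take $\varepsilon=\mathcal D(P,\Sigma)$, since $\varphi$ is increasing. Put $\delta=\varepsilon^{2/3}$. Theorem 3.3 covers the case $h\ge\delta$. As $\mathcal D_H\le1$, it remains to prove $\mathcal D_H\le C\delta$ when $h<\delta\le\frac14$.

With the notation of (5), let $X=P_0(\mu_1)$. Choose an orthonormal basis in which $X$ is diagonal, with entries of increasing modulus. There is a constant $C_1$ such that
$$\|P_0(\lambda)+tK(\lambda)-X\|\le C_1\delta\qquad\text{for }|\lambda-\mu_1|\le2\delta,\quad|t|\le\delta/\varepsilon. \tag{8}$$

*Case 1: $s_{n-1}(X)\le2C_1\delta$.* Subtract the first two diagonal entries of $X$ from the constant coefficient of $P_0$. The new determinant is divisible by $(\lambda-\mu_1)^2$. If it does not vanish identically, move one copy of $\mu_1$ to $\mu_2$ by Lemma 2.4. The total cost is at most $C\delta$.

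*Case 2: $s_{n-1}(X)>2C_1\delta$.* On the region in (8), the trailing block of order $n-1$ of $P_0+tK$ has an inverse of norm at most $1/(C_1\delta)$. Its scalar Schur complement $\phi(\lambda,t)$ is analytic there, with $|\phi-X_{11}|\le2C_1\delta$. Since $\delta/\varepsilon\ge2$, Cauchy's inequalities in $t$ show that
$$\psi(\lambda)=\phi(\lambda,0)-\tfrac12\big(\phi(\lambda,i)+\phi(\lambda,-i)\big)$$
satisfies $|\psi|\le C\delta(\varepsilon/\delta)^2=C\delta^2$.

By (5), the functions $\phi(\cdot,\pm i)$ vanish on $\Sigma$, with multiplicities. So $\psi$ and $\phi(\cdot,0)$ have the same linear Hermite interpolant $r(\lambda)$ on $\Sigma$. This interpolant is real, and Cauchy's inequality in $\lambda$ bounds its coefficients by $C\delta$. The Hermitian polynomial $P_0-r(\lambda)e_1e_1^T$ belongs to $\mathcal P_\Sigma$. $\square$

## 4. Numerical examples

Both examples use $m=1$ and $w=\{1,1\}$, and all values are exact.

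**Example 4.1.** The loss already occurs for a definite diagonal pencil. Let $\tau=10^{-6}$, $\Sigma=(-3\tau,0)$ and
$$P(\lambda)=\begin{bmatrix}1&0\\0&\tau\end{bmatrix}\lambda+\begin{bmatrix}-\tau&0\\0&4\tau^2\end{bmatrix}.$$
Adding $2\tau^{3/2}(e_1e_2^T-e_2e_1^T)$ gives the determinant $\tau\lambda(\lambda+3\tau)$. Hence $\mathcal D\le2\cdot10^{-9}$.

A Hermitian pencil at distance less than $\tau$ from $P$ has a positive definite leading coefficient. If its eigenvalues were $-3\tau$ and $0$, its constant coefficient would be positive semidefinite. But the $(1,1)$ entry of that coefficient is negative. On the other hand, $\operatorname{diag}(\lambda,\tau(\lambda+3\tau))$ is at distance $\tau$ from $P$. Therefore $\mathcal D_H=10^{-6}$ and $\mathcal D_H/\mathcal D\ge500$, while $\Gamma=1000/\sqrt3$.

**Example 4.2.** The factor $\kappa$ in Theorem 3.4 cannot be dropped in general. Let $k=3$, $\Sigma=(0,0,0)$ and, for small $\tau>0$,
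$$P(\lambda)=\begin{bmatrix}\lambda-\tau&0&0\\0&\tau^3(\lambda+\tau)&\tau\lambda\\0&\tau\lambda&-1\end{bmatrix}.$$
Then $\|P\|_w=1$. Adding $\tau^{5/2}(e_1e_2^T-e_2e_1^T)$ gives the determinant $-\tau^2\lambda^3$, so $\mathcal D\le\tau^{5/2}$.

Suppose that a Hermitian $\tilde P\in\mathcal P_\Sigma$ lies within $\tau/4$ of $P$. The leading coefficient of $P$ has negative determinant and least singular value at least $\tau/2$. So $\det\tilde P$ is a negative multiple of $\lambda^3$. On $[\tau/2,3\tau/2]$ the entry $\tilde P_{33}$ is close to $-1$, and its Schur complement $\tilde S$ therefore has positive determinant. However, $\tilde S_{11}$ is within $\tau/2$ of $\lambda-\tau$ on this interval and must vanish there, which is a contradiction. Thus $\mathcal D_H\ge\tau/4$, and $\mathcal D_H/\mathcal D^{1/2}\to\infty$ as $\tau\to0$.

## 5. Conclusions

Preserving Hermitian structure costs nothing for one prescribed real eigenvalue, but its relative cost is unbounded for two or more. For positive weights and points in $[-1,1]$, we found the exact order of this cost for distinct points when $m\ge k-1$. We also found the optimal uniform exponent $2/(k+1)$, with a bound on $A_m^{-1}$ when $m<k-1$, and the exact order of the worst case for $k=2$.

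We do not claim that the factor $n^6$ in Theorem 3.4 is necessary. For $m<k-1$, the best exponent with a constant independent of $A_m^{-1}$ is not determined here. Example 4.2 shows that it can be smaller than $2/(k+1)$.
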